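# When Is the Compatibility Error Bounded? A Hall Criterion for Cyclic Linear Gaussian Models with Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when one causal graph can fit every observed covariance of another with uniformly bounded error. The models are linear Gaussian, and the reference graph may have arbitrary directed cycles and exogenous latent confounders. We give a necessary and sufficient graphical criterion whenever no vertex of the fitted graph has both a latent and an observed parent. This class contains all latent-free cyclic graphs and all sparse factor graphs. The criterion is a Hall-type condition on vertex-disjoint paths. For a latent-free fitted graph with $p$ vertices and bounded average degree, the worst-case Kullback–Leibler error is either $O(p)$ or infinite, and the order $p$ is attained. Bounded error in both directions neither implies nor follows from quasi-equivalence, and it can hold between families of different dimensions. Deciding the criterion is coNP-complete. For unrestricted fitted graphs, deciding boundedness is also NP-hard, so no criterion of the same form exists unless NP = coNP.

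## 1 Introduction

A causal graph estimated from data is rarely exactly right. It is therefore useful to know how badly a wrong graph can fit the distributions of the right one, particularly when coefficients and noise levels may change.

Most comparisons of linear Gaussian models concern exact agreement. Ghassami et al. (2020) study equality and positive-measure overlap of the distribution families of cyclic graphs. Améndola et al. (2020) give a sufficient condition for equal closures, and van Ommen and Mooij (2017) compare polynomial constraints. Khorasani et al. (2026) allow both cycles and explicit latent confounders. Under identification assumptions, they prove consistency up to *marginal quasi-equivalence*: the estimated and true covariance families intersect in a set having the dimension of both.

Khorasani et al. evaluate their estimator by a different standard, which they call the *compatibility error*. They generate twenty covariances from one graph, refit the other graph to each, and record the largest symmetric divergence. Their theory does not address this quantity. Covariance families are not compact, so it is not clear that the error stays bounded as more covariances are tested. We ask: **for which pairs of graphs is the compatibility error bounded over the whole family?**

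The paper makes four contributions.

- We characterize bounded error by counting conditions on disjoint paths. The reference graph is arbitrary, and the fitted graph may have any cycles and any confounding among its root variables (Section 4.1).
- For latent-free fitted graphs, we prove a dichotomy. Either the Kullback–Leibler (KL) error obeys an explicit bound that does not involve the reference graph, or it can be driven to infinity by changing noise variances alone (Section 4.2).
- We show that the criterion is coNP-complete, and that the restriction on the fitted graph cannot be dropped (Section 4.3).
- We show on five variables that bounded error and quasi-equivalence are incomparable (Section 5).

Earlier work and the origins of our tools are discussed in Appendix C.

## 2 Problem Setting

### 2.1 Notation and conventions

All graphs being compared share an observed vertex set $O$ of size $p$. A graph $G$ has vertex set $V_G=O\,\dot\cup\,L_G$ and no self-loops. Latent vertices have no parents and at least two children. Directed cycles among observed vertices, including two-cycles, are allowed. This is the class of Khorasani et al. (2026), with no bound on the number of latents. We write $G_{\rm sat}$ for a complete directed acyclic graph (DAG) on $O$.

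For $F\subseteq O$, the space $\mathbb R^F\subseteq\mathbb R^O$ consists of the vectors supported on $F$. For a matrix $T$, the submatrix $T_{F,S}$ has rows $F$ and columns $S$, and $T_S$ keeps all rows. Two subspaces *meet* if they share a nonzero vector.

### 2.2 Covariance families

The structural equations are $X=B^\top X+N$ with $N\sim\mathcal N(0,\Omega)$. Here $\Omega$ is positive diagonal, $I-B$ is invertible, and $B_{ij}=0$ unless $i\to j$. The observed covariance is

$$
\Sigma=TT^\top=(I-B_{OO})^{-\top}\Psi(I-B_{OO})^{-1},\qquad \Psi=\Omega_O+\Gamma^\top\Gamma .
$$

The *mixing matrix* $T$ consists of the observed rows of $(I-B)^{-\top}\Omega^{1/2}$. In the *effective noise covariance* $\Psi$, each row of $\Gamma$ is an arbitrary vector supported on the children of one latent. Let $\mathcal M(G)$ be the set of these covariances $\Sigma$, and $\overline{\mathcal M}(G)$ its closure in the positive-definite cone $\mathbb S^p_{++}$.

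### 2.3 Path ranks

For $S\subseteq V_G$ and $F\subseteq O$, let $r_G(S,F)$ be the largest number of vertex-disjoint directed paths from $S$ to $F$. Paths of length zero are allowed. We say that $S$ *covers* $F$ if $r_G(S,F)=|F|$. We use the following known result (Lindström, 1973; Talaska, 2012; see Dai et al., 2026, Lemma 2).

**Lemma 1 (Path ranks).** Every mixing matrix of $G$ satisfies $\operatorname{rank}T_{F,S}\le r_G(S,F)$. For generic $B$ and every $\Omega$, equality holds for all $S$ and $F$.

## 3 Compatibility Error and Graphical Conditions

### 3.1 Worst-case error

Let $\mu_1,\dots,\mu_p$ be the eigenvalues of $\Sigma'^{-1}\Sigma$. The Gaussian KL divergence and its symmetrization are

$$
D(\Sigma\Vert\Sigma')=\tfrac12\sum_i(\mu_i-\log\mu_i-1),\qquad
J(\Sigma,\Sigma')=\tfrac14\sum_i(\mu_i+\mu_i^{-1}-2).
$$

**Definition 2 (Worst-case compatibility error).** For a reference graph $G$ and a fitted graph $H$, set

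$$
\Delta(G\to H)=\sup_{\Sigma\in\mathcal M(G)}\ \inf_{\Sigma'\in\mathcal M(H)}J(\Sigma,\Sigma').
$$

The graphs are *coarsely equivalent* if $\Delta(G\to H)+\Delta(H\to G)<\infty$.

This is the discrepancy of Khorasani et al. (2026, Appendix D.3), with their maximum over test covariances replaced by a supremum. It is zero exactly when $\mathcal M(G)\subseteq\overline{\mathcal M}(H)$.

Let $\kappa(\Sigma,\Sigma')$ be the least $c\ge1$ with $c^{-1}\Sigma\preceq\Sigma'\preceq c\Sigma$. Each summand of $D$ and $J$ is nonnegative and diverges as $\mu_i\to0$ or $\mu_i\to\infty$. A bound on any one of $D$, $J$ and $\kappa$ therefore bounds the other two. Since $\kappa(\Sigma,\Sigma'')\le\kappa(\Sigma,\Sigma')\kappa(\Sigma',\Sigma'')$, coarse equivalence is an equivalence relation.

### 3.2 Domination and the Hall conditions

**Definition 3 (Domination).** The graph $H$ *dominates* $G$ if for every $S\subseteq V_G$ there is $S'\subseteq V_H$ with $|S'|\le|S|$ and $r_H(S',F)\ge r_G(S,F)$ for all $F\subseteq O$.

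Let $R$ be the set of observed vertices with a latent parent in $H$. We call $H$ *root-confounded* if no vertex of $R$ has an observed parent. Latent-free graphs and graphs without observed edges are special cases. For root-confounded $H$, define

$$
F_j=\begin{cases}\{j\}\cup\operatorname{pa}_H(j),&j\in O\setminus R,\\ R,&j\in R,\end{cases}
\qquad
C_s=\begin{cases}\{s\},&s\in R,\\ \operatorname{ch}_H(s),&s\in L_H.\end{cases}
$$

**Definition 4 (Hall conditions).** The pair $(G,H)$ satisfies the *Hall conditions* if both of the following hold, with all paths taken in $G$.

- **(H1)** Every $S\subseteq V_G$ covers $F_j$ for at most $|S|$ indices $j\in O$.
- **(H2)** Every $S\subseteq V_G$ with $r_G(S,R)=|S|$ satisfies $r_G(S,R\setminus C_s)<|S|$ for at least $|S|$ indices $s\in R\cup L_H$.

If $H$ is latent-free, (H2) holds trivially. Condition (H1) then says that $k$ noise sources of $G$ can give full-rank variation to at most $k$ of the sets $\{j\}\cup\operatorname{pa}_H(j)$.

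## 4 Criterion and Theory

### 4.1 Graphical characterization of bounded error

**Theorem 5 (Hall criterion).** For all graphs $G$ and $H$, finiteness of $\Delta(G\to H)$ implies that $H$ dominates $G$. If $H$ is root-confounded, the following are equivalent:

(a) $\Delta(G\to H)<\infty$;

(b) $H$ dominates $G$;

(c) $(G,H)$ satisfies the Hall conditions.

When they hold, $\Delta(G\to H)$ is at most a constant depending only on $H$.

The proof is in Appendices A.1–A.3. The main step is (c)⇒(a). The Hall conditions record only generic ranks, while the conclusion is uniform over all parameters, including nearly cancelling paths and nearly singular feedback loops.

**Corollary 6 (Rank constraints).** For all $G$ and $H$ with $\Delta(G\to H)<\infty$, every minor of $\Sigma$ that vanishes on $\mathcal M(H)$ also vanishes on $\mathcal M(G)$. In particular, coarsely equivalent graphs imply the same conditional independences. If $H$ is a latent-free DAG, then $\Delta(G\to H)\in\{0,\infty\}$ for every $G$.

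Section 5 shows that the last assertion fails once $H$ has cycles.

### 4.2 A quantitative dichotomy

For latent-free $H$, define the *deficiency*

$$
\delta(G,H)=\max_{S\subseteq V_G}\bigl(|\{j: S\text{ covers }F_j\}|-|S|\bigr)\ \ge 0 .
$$

**Theorem 7 (Dichotomy).** Let $G$ be arbitrary and let $H$ be latent-free.

(i) If $\delta(G,H)=0$, every $\Sigma\in\mathcal M(G)$ satisfies

$$
\inf_{\Sigma'\in\mathcal M(H)}D(\Sigma\Vert\Sigma')\le\frac12\sum_{j\in O}\bigl(1+\log|F_j|\bigr)\le\frac p2\Bigl(1+\log\Bigl(1+\frac{|E(H)|}{p}\Bigr)\Bigr).
$$

(ii) Suppose $\delta(G,H)>0$. Fix generic coefficients and any noise variances for $G$. Let $\Sigma_t$ be obtained by multiplying the variances in a maximizing set $S$ by $t$. As $t\to\infty$,

$$
\inf_{\Sigma'\in\mathcal M(H)}D(\Sigma_t\Vert\Sigma')\ge\frac{\delta(G,H)}2\log t-O(1).
$$

For bounded average degree, the bound in (i) has the optimal order in $p$ (Section 5). Part (ii) needs neither large coefficients nor unstable feedback.

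For the reference graph $G_{\rm sat}$, the answer depends only on in-degrees.

**Corollary 8 (Graphs that fit every covariance).** Let $H$ be latent-free, with sorted in-degrees $d_1\le\dots\le d_p$. If $d_k\ge k-1$ for every $k$, then $\overline{\mathcal M}(H)=\mathbb S^p_{++}$. Otherwise $\Delta(G_{\rm sat}\to H)=\infty$.

Appendices A.4 and A.5 prove Theorem 7 and the two corollaries.

### 4.3 Complexity and scope

**Theorem 9 (Complexity).**

(i) For root-confounded $H$, deciding whether $\Delta(G\to H)<\infty$ is coNP-complete. It remains so when both graphs are latent-free and $G$ is acyclic.

(ii) For unrestricted $H$, deciding whether $\Delta(G\to H)<\infty$ is NP-hard, even under the promise that $\Delta(G\to H)\in\{0,\infty\}$.

A violated Hall condition is a short, efficiently checkable certificate of infinite error. By (ii), such certificates cannot exist for all fitted graphs unless NP = coNP. Domination fails to be sufficient without any complexity assumption.

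**Proposition 10 (Domination is not sufficient in general).** There is a graph $H$ with twelve observed and two latent vertices that dominates $G_{\rm sat}$ and has $\Delta(G_{\rm sat}\to H)=\infty$.

The obstruction is that four lines in real projective three-space need not have a real common transversal. Both results are proved in Appendix B.

## 5 Examples

Let $G_1$ be the latent-free graph on $\{1,\dots,5\}$ with

$$
\operatorname{pa}(1)=\{2\},\quad \operatorname{pa}(2)=\{4,5\},\quad \operatorname{pa}(3)=\{1,2\},\quad \operatorname{pa}(4)=\{1,3\},\quad \operatorname{pa}(5)=\{1,3,4\}.
$$

It has exactly one edge between each pair of vertices. Let $G_0$ be obtained by deleting $2\to1$.

**Proposition 11 (Coarse equivalence versus quasi-equivalence).** The graphs $G_0$ and $G_1$ are coarsely equivalent, but their families have dimensions $14$ and $15$. The graphs $G_1$ and $G_{\rm sat}$ are quasi-equivalent, but $\Delta(G_{\rm sat}\to G_1)=\infty$.

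The proof is in Appendix A.6. The example has two further consequences.

**Sharpness.** Taking closures preserves dimension, so $\mathcal M(G_1)\not\subseteq\overline{\mathcal M}(G_0)$. The worst-case KL error from $G_1$ to $G_0$ is therefore some $c\in(0,\infty)$. Divergences add over independent blocks, so $p/5$ disjoint copies have error $cp/5$ and in-degrees at most three.

**Score minimizers can have infinite error.** Let the true graph be $G_{\rm sat}$, with a generic covariance in the interior of $\mathcal M(G_1)$. Graphs with fewer than ten edges have dimension below $15$, and the score of Khorasani et al. (2026, Theorem 4 and Appendix B.3) asymptotically rejects them. The graph $G_1$ has complexity ten and fits the sample covariance exactly with probability tending to one. It is then a global score minimizer, tied with the truth, and its worst-case compatibility error is infinite.

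## 6 Conclusion

For root-confounded fitted graphs, bounded compatibility error is a combinatorial property. It preserves rank constraints, need not preserve dimension, and is not guaranteed by recovery up to quasi-equivalence. For general fitted graphs we have proved a necessary condition and a hardness result, but not a characterization. We also do not know whether the logarithmic factor in Theorem 7 is needed for dense graphs.

## Appendix A. Proofs

### A.1 Limits and closures

**Lemma 12 (Singular limits).** Suppose $\Delta(G\to H)<\infty$. If $\Sigma_0\succeq0$ is a limit of matrices in $\mathcal M(G)$, then some limit of matrices in $\mathcal M(H)$ has the same kernel and range as $\Sigma_0$.

*Proof.* Let $\Sigma_n\to\Sigma_0$ with $\Sigma_n\in\mathcal M(G)$. There are a constant $c$ and matrices $\Sigma_n'\in\mathcal M(H)$ with $c^{-1}\Sigma_n\preceq\Sigma'_n\preceq c\Sigma_n$. The sequence $\Sigma'_n$ is bounded, and any subsequential limit lies between $c^{-1}\Sigma_0$ and $c\Sigma_0$. ∎

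**Lemma 13 (Unnormalized equations).** Let $U$ be an invertible matrix whose $j$th column is supported on $j$ and its observed parents in $H$. Let $\Psi\succ0$ be a limit of effective noise covariances of $H$. Then $U^{-\top}\Psi U^{-1}\in\overline{\mathcal M}(H)$.

*Proof.* For all small $\varepsilon>0$, the matrix $U+\varepsilon I$ is invertible and has no zero diagonal entry. It therefore equals $(I-B_{OO})Q$, with $Q$ diagonal and $B_{OO}$ admissible for $H$. The map $\Psi\mapsto Q^{-1}\Psi Q^{-1}$ preserves the set of effective noise covariances. Taking limits gives the claim. ∎

### A.2 Transversals with large determinant

We use the following theorem of Gurvits (2008, Corollary 2.5). Let $g$ be a homogeneous polynomial of degree $m$ in $m$ variables with nonnegative coefficients. Suppose $g(y)\ne0$ whenever all $y_s$ have positive real part. Then the coefficient of $y_1\cdots y_m$ in $g$ is at least

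$$
\frac{m!}{m^m}\ \inf_{y>0}\frac{g(y)}{y_1\cdots y_m}.
$$

**Lemma 14 (Quantitative transversal).** Let $t_1,\dots,t_n\in\mathbb R^q$ satisfy $\sum_a t_at_a^\top=I$. Let $\mathcal W$ be either the collection of spans of subsets of these vectors, or the collection of orthogonal complements of such spans. Let $E_1,\dots,E_m$ be nonzero subspaces such that every $W\in\mathcal W$ meets $E_s$ for at least $\dim W$ indices $s$. Then there are $q$ distinct indices $s$ and unit vectors $v_s\in E_s$ whose Gram determinant is at least $e^{-m}/\nu$, where

$$
\nu=\sum_{A\subseteq\{1,\dots,m\},\ |A|=q}\ \prod_{s\in A}\dim E_s .
$$

*Proof.* Since $\mathbb R^q\in\mathcal W$, we have $m\ge q$. Let $P_s$ be the orthogonal projector onto $E_s$.

**1. An averaging identity.** Fix $1\le k\le q$. For a $q\times k$ matrix $Z$, let $\wedge Z\in\Lambda^k\mathbb R^q$ be the wedge product of its columns, so that $\langle\wedge Z,\wedge Z'\rangle=\det(Z^\top Z')$. For a $k$-dimensional subspace $W$, let $\omega_W$ be the wedge product of an orthonormal basis. There are weights $w_W\ge0$ on the $k$-dimensional members of $\mathcal W$ such that

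$$
\sum_W w_W\langle\alpha,\omega_W\rangle\langle\omega_W,\beta\rangle=\langle\alpha,\beta\rangle\qquad(\alpha,\beta\in\Lambda^k\mathbb R^q).\tag{1}
$$

For spans, put $Y=(t_1,\dots,t_n)$. Since $YY^\top=I$, the Cauchy–Binet formula gives

$$
\det(Z^\top Z')=\sum_{|S|=k}\det(Z^\top Y_S)\det(Y_S^\top Z').
$$

Each nonzero $\wedge Y_S$ is a multiple of $\omega_W$ for the span $W$ of its columns, so (1) follows by bilinearity. For orthogonal complements, apply the Hodge star to the identity for spans in degree $q-k$. The Hodge star is an isometry sending $\omega_W$ to $\pm\omega_{W^\perp}$.

**2. A random member of $\mathcal W$.** Let $Z$ have $k$ orthonormal columns, and put $\alpha=\wedge Z$. Draw $W$ with probability $w_W\langle\alpha,\omega_W\rangle^2$. These probabilities sum to one by (1). We claim that

$$
\Pr(W\text{ meets }E_s)\le\operatorname{tr}(Z^\top P_sZ).\tag{2}
$$

Put $\beta=\wedge\bigl((I-P_s)Z\bigr)$ and $c=\det(I-Z^\top P_sZ)$. Then $\langle\alpha,\beta\rangle=\langle\beta,\beta\rangle=c$. A nonzero vector in $W\cap E_s$ is orthogonal to every column of $(I-P_s)Z$, which forces $\langle\omega_W,\beta\rangle=0$. Thus only the subspaces that do not meet $E_s$ contribute to (1) for this $\alpha$ and $\beta$. By the Cauchy–Schwarz inequality,

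$$
c^2\le\Pr(W\text{ does not meet }E_s)\cdot c .
$$

This probability is therefore at least $c$. The eigenvalues of $Z^\top P_sZ$ lie in $[0,1]$, so $c\ge1-\operatorname{tr}(Z^\top P_sZ)$. This proves (2).

**3. A determinant inequality.** Let $y\in\mathbb R^m_{>0}$ have sorted entries $y_{(1)}\le\dots\le y_{(m)}$. Let $\lambda_1\le\dots\le\lambda_q$ be the eigenvalues of $\sum_sy_sP_s$. Apply Step 2 with $Z$ consisting of eigenvectors for $\lambda_1,\dots,\lambda_k$. Every outcome $W$ meets at least $k$ of the $E_s$, so

$$
\sum_{i\le k}\lambda_i=\sum_sy_s\operatorname{tr}(Z^\top P_sZ)\ \ge\ \mathbb E\sum_{s:\,W\text{ meets }E_s}y_s\ \ge\ \sum_{i\le k}y_{(i)} .
$$

In particular $\lambda_1>0$. The partial sums of $y_{(i)}-\lambda_i$ are nonpositive, and $1/\lambda_i$ is positive and nonincreasing. Summation by parts gives

$$
\sum_{i\le q}\log\frac{y_{(i)}}{\lambda_i}\le\sum_{i\le q}\frac{y_{(i)}-\lambda_i}{\lambda_i}\le0 .
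$$

Consequently,

$$
f(y):=\det\Bigl(\sum_sy_sP_s\Bigr)\ge y_{(1)}\cdots y_{(q)}.\tag{3}
$$

**4. Selecting the vectors.** Fix an orthonormal basis of each $E_s$, and write $P_s$ as the corresponding sum of rank-one matrices. By Cauchy–Binet, $f$ has nonnegative coefficients. For $|A|=q$, the coefficient $f_A$ of $\prod_{s\in A}y_s$ is the sum of the Gram determinants of all choices of one basis vector from each $E_s$, $s\in A$.

Set

$$
g(y)=f(y)\,\frac{(y_1+\dots+y_m)^{m-q}}{(m-q)!}.
$$

Every squarefree monomial of degree $m-q$ has coefficient one in the second factor. Hence (3) gives $g(y)\ge y_1\cdots y_m$ for $y>0$, and the coefficient of $y_1\cdots y_m$ in $g$ is $\sum_Af_A$.

Suppose all $\operatorname{Re}y_s>0$. For nonzero complex $x$, the real part of $x^*(\sum_sy_sP_s)x$ is $x^*(\sum_s\operatorname{Re}(y_s)P_s)x$, which is positive by Step 3. Thus $g(y)\neq0$. Gurvits's theorem now gives $\sum_Af_A\ge m!/m^m\ge e^{-m}$. This is a sum of $\nu$ Gram determinants, so one of them is at least $e^{-m}/\nu$. ∎

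### A.3 Proof of Theorem 5

**1. Bounded error implies domination.** Here $H$ is arbitrary. Fix $S\subseteq V_G$ and a generic mixing matrix $T$ of $G$. Sending the noise variances outside $S$ to zero shows that $T_ST_S^\top$ is a limit of matrices in $\mathcal M(G)$. By Lemma 12, there are mixing matrices $T'_n$ of $H$ such that $T_n'T_n'^\top$ converges to a matrix with the same range as $T_S$.

The $T'_n$ are bounded, so a subsequence converges to a matrix $T'$ with that range. Let $S'$ index columns of $T'$ forming a basis of the range. Then $|S'|\le|S|$, and for every $F\subseteq O$,

$$
r_G(S,F)=\operatorname{rank}T_{F,S}=\operatorname{rank}T'_{F,S'}\le r_H(S',F).
$$

The last step uses Lemma 1 and the fact that upper bounds on rank pass to limits.

**2. Domination implies the Hall conditions.** Let $H$ be root-confounded, and let $S'$ correspond to $S$ as in Definition 3. Every $F_j$ covered by $S$ in $G$ is covered by $S'$ in $H$.

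Suppose $S'$ covers $F_j$ with $j\notin R$. Every parent of $j$ is the endpoint of one of the disjoint paths, so the path ending at $j$ has length zero. Hence $j\in S'$. Suppose next that $S'$ covers $R$. No edge enters $R\cup L_H$ from outside, so $S'$ contains at least $|R|$ vertices of $R\cup L_H$. These two counts concern disjoint sets of vertices, and adding them proves (H1).

Now suppose $r_G(S,R)=|S|$. Then $r_H(S',R)\ge|S|\ge|S'|$, so $|S'|=|S|$ and $S'\subseteq R\cup L_H$. A vertex $s\in S'$ has no path in $H$ to $R\setminus C_s$. For each of these $|S|$ vertices,

$$
r_G(S,R\setminus C_s)\le r_H(S',R\setminus C_s)<|S| .
$$

This proves (H2).

**3. The Hall conditions imply bounded error: observed edges.** Fix any $\Sigma=TT^\top\in\mathcal M(G)$. The columns $t_a$ of $\Sigma^{-1/2}T$ satisfy $\sum_at_at_a^\top=I$. Put $E_j=\Sigma^{1/2}\mathbb R^{F_j}$, and let $\mathcal W$ be the collection of orthogonal complements of spans.

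Write $W\in\mathcal W$ as $\operatorname{span}(t_a:a\in S)^\perp$ with these $t_a$ independent, so that $\dim W=p-|S|$. By (H1) and Lemma 1, $\operatorname{rank}T_{F_j,S}<|F_j|$ for at least $p-|S|$ indices $j$. For each of them there is a nonzero $u\in\mathbb R^{F_j}$ with $u^\top T_S=0$, and then $\Sigma^{1/2}u\in W\cap E_j$.

Lemma 14 therefore applies with $m=q=p$. Let $U$ have columns $\Sigma^{-1/2}v_j\in\mathbb R^{F_j}$. The matrix $K=U^\top\Sigma U$ has unit diagonal, and

$$
\det K\ge e^{-p}\prod_j|F_j|^{-1}.\tag{4}
$$

Its eigenvalues lie between $p^{1-p}\det K$ and $p$. Put $\Sigma_1=(UU^\top)^{-1}$. Since $U^\top\Sigma_1U=I$, we obtain $\kappa(\Sigma,\Sigma_1)\le c_1$ for a constant $c_1$ depending only on $H$. If $H$ is latent-free, Lemma 13 gives $\Sigma_1\in\overline{\mathcal M}(H)$, and the proof is complete.

**4. The confounded roots.** Suppose $R\ne\varnothing$, and work in $\mathbb R^R$. Now let $t_a$ be the columns of $\Sigma_{RR}^{-1/2}T_{R,V_G}$. Put $E_s=\Sigma_{RR}^{-1/2}\mathbb R^{C_s}$, and let $\mathcal W$ be the collection of spans.

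If the vectors $(t_a)_{a\in S}$ are independent, then $r_G(S,R)=|S|$. By (H2) and Lemma 1, for at least $|S|$ indices $s$ there is $x\ne0$ with $T_{R\setminus C_s,S}\,x=0$. The vector $T_{R,S}\,x$ is nonzero and supported on $C_s$, so $\operatorname{span}(t_a:a\in S)$ meets $E_s$.

Lemma 14 supplies $|R|$ unit vectors $v_s\in E_s$ whose Gram determinant is bounded below in terms of $H$. Put $\gamma_s=\Sigma_{RR}^{1/2}v_s\in\mathbb R^{C_s}$ and $\Psi_R=\sum_s\gamma_s\gamma_s^\top$. The matrix $\sum_sv_sv_s^\top$ has the same eigenvalues as the Gram matrix. As in Step 3, $\kappa(\Sigma_{RR},\Psi_R)\le c_2$ for a constant depending only on $H$. For every $\varepsilon>0$, the matrix $\operatorname{diag}(\Psi_R+\varepsilon I,I)$ is an effective noise covariance of $H$.

**5. Combining the two fits.** The columns of $U$ indexed by $R$ are supported on $R$, so $U_{RR}$ is invertible. The matrix $\widetilde U=U\operatorname{diag}(U_{RR}^{-1},I)$ has the coordinate vector $e_j$ as its $j$th column for $j\in R$, and agrees with $U$ elsewhere. It follows that

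$$
\widetilde U^\top\Sigma_1\widetilde U=\operatorname{diag}\bigl((\Sigma_1)_{RR},I\bigr).
$$

By Lemma 13, the matrix $\Sigma_2=\widetilde U^{-\top}\operatorname{diag}(\Psi_R,I)\widetilde U^{-1}$ lies in $\overline{\mathcal M}(H)$. Moreover, $\kappa(\Sigma_1,\Sigma_2)=\kappa((\Sigma_1)_{RR},\Psi_R)\le c_1c_2$. Hence $\kappa(\Sigma,\Sigma_2)\le c_1^2c_2$, which bounds $\Delta(G\to H)$ in terms of $H$ alone. ∎

### A.4 Proof of Theorem 7

For (i), take $K$ and $\Sigma_1$ from Step 3 above. Since $\operatorname{tr}K=p$, we have $D(\Sigma\Vert\Sigma_1)=-\frac12\log\det K$. The first inequality follows from (4). The second follows from concavity of the logarithm and $\sum_j|F_j|=p+|E(H)|$.

For (ii), write $\Sigma_t=t\,T_ST_S^\top+T_{S^c}T_{S^c}^\top$. Every $\Sigma'\in\mathcal M(H)$ has the form $(UU^\top)^{-1}$, with $j$th column $u_j\in\mathbb R^{F_j}$. Let $a_j=u_j^\top\Sigma_tu_j$, and let $K$ be the correlation matrix of $U^\top\Sigma_tU$. Then

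$$
D(\Sigma_t\Vert\Sigma')=\tfrac12\sum_j(a_j-\log a_j-1)-\tfrac12\log\det K\ \ge\ -\tfrac12\log\det K .
$$

Rescale the columns so that every $a_j=1$, which leaves $K$ unchanged. Let $A$ be the set of indices $j$ for which $S$ covers $F_j$. It has $|S|+\delta$ elements, where $\delta=\delta(G,H)$. For $j\in A$, the matrix $T_{F_j,S}$ has full row rank by Lemma 1. There is therefore a constant $c$, independent of $t$ and $U$, with

$$
\|T_{S^c}^\top u_j\|^2\le c\,\|T_S^\top u_j\|^2\le c/t\qquad(j\in A).
$$

Thus $K_{AA}$ is the sum of a positive-semidefinite matrix of rank at most $|S|$ and one of trace at most $pc/t$. At least $\delta$ of its eigenvalues are at most $pc/t$, and all are at most $p$. The Hadamard–Fischer inequality gives $\det K\le\det K_{AA}=O(t^{-\delta})$, uniformly in $U$. ∎

### A.5 Proofs of the corollaries

*Corollary 6.* For $|F|=|F'|=k$, the Cauchy–Binet formula gives

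$$
\det\Sigma_{F,F'}=\sum_{|S|=k}\det T_{F,S}\,\det T_{F',S}.
$$

Distinct sets $S$ contribute distinct monomials in the noise variances. By Lemma 1, the minor is not identically zero exactly when some $k$-set covers both $F$ and $F'$. Domination transfers such a set from $G$ to $H$, which proves the first assertion. Gaussian conditional independences are expressed by vanishing minors. The family of a latent-free DAG consists of all positive-definite matrices satisfying its conditional independences, so finite error then gives $\mathcal M(G)\subseteq\mathcal M(H)$. ∎

*Corollary 8.* Order the vertices by in-degree in $H$. Suppose $|F_k|\ge k$ for every $k$, and let $\Sigma\succ0$. Choose successively a nonzero $u_k\in\mathbb R^{F_k}$ with $u_i^\top\Sigma u_k=0$ for all $i<k$. After normalization, $U^\top\Sigma U=I$, and Lemma 13 gives $\Sigma\in\overline{\mathcal M}(H)$.

Otherwise, for some $k$, the sets $F_1,\dots,F_k$ all have size at most $k-1$. Let $S$ be the first $k-1$ vertices in the topological order of $G_{\rm sat}$. It covers every set of size at most $k-1$, using paths of length zero or one. Thus (H1) fails. ∎

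### A.6 Proof of Proposition 11

A latent-free graph without two-cycles has a family of dimension $p+|E|$ (Améndola et al., 2020, Theorem 3.1). This gives the dimensions $14$ and $15$. Since $\mathcal M(G_{\rm sat})=\mathbb S^5_{++}$ has dimension $15$, the graphs $G_1$ and $G_{\rm sat}$ are quasi-equivalent. The sorted in-degrees of $G_1$ are $1,2,2,2,3$, so Corollary 8 gives $\Delta(G_{\rm sat}\to G_1)=\infty$.

We have $\Delta(G_0\to G_1)=0$ because $G_0$ is a subgraph of $G_1$. It remains to verify (H1) for $(G_1,G_0)$. The sets $F_j$ of the two graphs agree, except that $F_1=\{1,2\}$ in $G_1$ becomes $\{1\}$ in $G_0$.

If $S$ covers $F_3=\{1,2,3\}$, it covers both versions of $F_1$. The required count then follows from (H1) for $(G_1,G_1)$, which holds by Theorem 5. If $S$ does not cover $F_3$, the remaining sets have sizes $1,3,3,4$. Any $k$ of them include one of size at least $k$, so covering $k$ of them requires $|S|\ge k$. ∎

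## Appendix B. Scope of the criterion

### B.1 Proof of Theorem 9(i)

A set $S$ violating a Hall condition can be checked by maximum-flow computations, so the problem is in coNP.

For hardness, take an instance $\mathcal T\subseteq\{1,\dots,k\}^3$ of three-dimensional matching, with $k\ge2$. The observed vertices are the triples in $\mathcal T$ together with $k+1$ disjoint *blocks*, each a copy of $\{1,\dots,k\}$. In $G$, each triple $\tau$ points to the element $\tau_{\min(i,3)}$ of block $i$, and there are no other edges. In $H$, one designated vertex of each block has the rest of that block as its parents. Every other vertex $j$ has $F_j=O$.

A set $S$ violating (H1) has $|S|<p$, so it does not cover $O$. It must cover at least one block, so $|S|\ge k$. There are only $k+1$ blocks, so $S$ violates (H1) exactly when $|S|=k$ and $S$ covers all of them. Each vertex of such a set has a path into every block and is therefore a triple. A set of $k$ triples covers all blocks exactly when it is a perfect matching. Hence $\Delta(G\to H)=\infty$ if and only if $\mathcal T$ has a perfect matching. ∎

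### B.2 Fitted graphs with both kinds of parents

For $N\ge2$, let $H_{N,r}$ have observed vertices $1,\dots,N$, called *heads*, and $1',\dots,N'$, called *partners*. There are $r$ latents, each pointing to every head. The only observed parent of head $j$ is $j'$. Each partner has all other observed vertices as parents.

**Lemma 15 (Singular limits of $H_{N,r}$).** Let $Y$ be a $k\times2N$ matrix of rank $k$ whose columns $Y_j,Y_{j'}$ span a two-dimensional subspace $\Pi_j$ for each $j$. Suppose $Y^\top Y$ is a limit of matrices in $\mathcal M(G)$ and $\Delta(G\to H_{N,r})<\infty$. Then some subspace of $\mathbb R^k$, of dimension $b\le r$, meets $\Pi_j$ for at least $N-k+b$ indices $j$.

*Proof.* By Lemma 12, there are $\Sigma_n\in\mathcal M(H_{N,r})$ converging to a matrix $\Sigma'$ with $\ker\Sigma'=\ker Y$. Let $U_n$ consist of the head columns of the corresponding $I-B_{OO}$, normalized to Euclidean length one. Then

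$$
U_n^\top\Sigma_nU_n=Q_n+\Gamma_n^\top\Gamma_n,
$$

with $Q_n$ positive diagonal and $\Gamma_n$ of size $r\times N$. The left side is bounded, so $Q_n$ and $\Gamma_n$ are bounded. Passing to a subsequence gives $U^\top\Sigma'U=Q+\Gamma^\top\Gamma$ with $Q\succeq0$ diagonal. Each column $U_j$ is a unit vector supported on $\{j,j'\}$, so $YU_j$ is a nonzero vector of $\Pi_j$.

Let $A=\{j:Q_{jj}=0\}$ and $b=\operatorname{rank}\Gamma_A\le r$. We have $U_A^\top\Sigma'U_A=\Gamma_A^\top\Gamma_A$ and $\ker\Sigma'=\ker Y$. The vectors $YU_j$, $j\in A$, therefore span a subspace of dimension $b$. Finally,

$$
k\ge\operatorname{rank}(Q+\Gamma^\top\Gamma)=\operatorname{rank}\,[\,Q^{1/2}\ \ \Gamma^\top\,]=N-|A|+b ,
$$

so $|A|\ge N-k+b$. ∎

### B.3 Proof of Theorem 9(ii)

Take a vertex-cover instance with $k$ vertices, none isolated, and budget $r$. Let $G$ have one latent for each of these vertices and no observed edges. For each edge $\{a,a'\}$ of the instance, create $k+1$ observed pairs $(j,j')$ with $a\to j$ and $a'\to j'$. Let $N$ be the total number of pairs, and put $H=H_{N,r}$.

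Suppose there is a vertex cover of size at most $r$, and let $\Sigma\in\mathcal M(G)$. From each pair, choose a member whose latent parent is in the cover. The chosen variables have covariance $Q+\Gamma^\top\Gamma$, with $Q$ positive diagonal and $\Gamma$ having at most $r$ rows. Use their coordinate vectors as the head columns of $U$. For the partner columns, use a $\Sigma$-orthonormal basis of the $\Sigma$-orthogonal complement of the head columns. Then $U^\top\Sigma U=\operatorname{diag}(Q+\Gamma^\top\Gamma,I)$, and Lemma 13 gives $\Sigma\in\overline{\mathcal M}(H)$. Thus $\Delta(G\to H)=0$.

Conversely, suppose $\Delta(G\to H)<\infty$. Let $Y_i\in\mathbb R^k$ be the coordinate vector of the latent parent of $i$. Unit loadings and vanishing observed noise show that $Y^\top Y$ is a limit of matrices in $\mathcal M(G)$. Lemma 15 gives a subspace $W$ of dimension $b\le r$ that fails to meet at most $k$ of the $\Pi_j$.

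Each edge has $k+1$ copies, so $W$ contains a nonzero vector supported on each edge. Choose $b$ coordinates onto which $W$ projects injectively. Every edge contains one of them, so they form a vertex cover of size at most $r$. ∎

### B.4 Proof of Proposition 10

We take $H=H_{6,2}$.

**1. Domination.** It suffices to find, for each $1\le k\le12$, a $k$-set $S'$ that covers every $k$-set $F\subseteq O$. Such a set has $r_H(S',F)=\min(k,|F|)$ for all $F$. We use the following observation. Any set of observed vertices covers any equally large set of partners, by paths of length at most one that use no other vertices.

For $k=1$, take a partner. For $k\ge6$, take all heads and $k-6$ partners. Use paths of length zero for the heads in $F$, and apply the observation to the remaining vertices.

For $2\le k\le5$, take both latents and $k-2$ partners. The set $F$ contains at most two complete pairs $\{j,j'\}$. Choose a set $A$ of two heads that includes the heads of those pairs and has as many elements in $F$ as possible. Join the latents to $A$. For each head $j\in F\setminus A$ we have $j'\notin F$, and we reserve the edge $j'\to j$.

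It remains to join the partners in $S'$ and the heads in $A\setminus F$ to the partners in $F$ and the reserved partners. Both sets have $k-|A\cap F|$ elements, so the observation applies.

**2. Infinite error.** Identify $\mathbb R^4$ with $\mathbb C^2$. Choose distinct $z_1,\dots,z_6\in\mathbb C$ with no four on a circle or line. Let $Y_j,Y_{j'}$ be a real basis of $\Pi_j=\mathbb C\,(1,z_j)$. The matrix $Y^\top Y$ is a limit of positive-definite matrices. If the error were finite, Lemma 15 would give a real subspace $W$ of dimension $b\le2$ meeting at least $b+2$ of the $\Pi_j$.

Distinct $\Pi_j$ do not meet each other, which rules out $b\le1$. If $b=2$ and $W$ is a complex line, it meets at most one $\Pi_j$. Otherwise $W$ is the real span of a complex basis of $\mathbb C^2$. The slopes of its nonzero vectors then form the image of $\mathbb R\cup\{\infty\}$ under a Möbius transformation. This image is a circle or a line, so $W$ meets at most three of the $\Pi_j$. Every case is contradictory. ∎

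## Appendix C. Related work

**Exact comparisons of causal models.** The equivalence notions of van Ommen and Mooij (2017), Ghassami et al. (2020), Améndola et al. (2020) and Khorasani et al. (2026) do not measure how far apart unequal families are. Equal closures imply coarse equivalence, so the Hall conditions are also necessary for equality of closures. Proposition 11 shows that they can distinguish graphs with identical polynomial constraints.

**Path ranks.** The closest graphical result we know is that of Dai et al. (2026, Lemma 3). They characterize exact equivalence of irreducible linear *non-Gaussian* models by equality of path ranks under one permutation of the sources. Domination lets the matching source set depend on $S$, and it governs Gaussian approximation rather than equality. The expansion of minors used for Corollary 6 is the one underlying trek separation (Sullivant et al., 2010).

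**Divergence from a model.** Jog and Loh (2015) give lower bounds on the KL separation between undirected Gaussian models. Evans (2020) studies how closely models agree near a common point. Drton et al. (2019) determine the sample size at which the likelihood of a path diagram becomes bounded. Maximal divergence has been studied for discrete models, for example by Alexandr and Hoşten (2023). We know of no earlier criterion for finiteness of the worst-case divergence between two Gaussian causal families.

**Independent transversals.** Rado (1942) characterizes when subspaces admit linearly independent representatives, and Lemma 14 is a quantitative statement of that type. Its random subspace is a form of volume sampling (Deshpande et al., 2006), written in the exterior-algebra language of Lyons (2003). Step 4 follows an established method. Nikolov and Singh (2016) and Ivanov (2026) use Gurvits's inequalities to find bases with large determinant, and Anari and Oveis Gharan (2017) use products of stable polynomials. The contribution here is inequality (3), which derives the required lower bound from incidence conditions alone, with no dependence on the model parameters.
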